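# Two Negative Eigenvalues Are Universal for Isolated Local Minima of Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** From any quadratic program with rational data we construct, in polynomial time, a quadratic program with at most two negative eigenvalues whose local minimizers project bijectively onto the isolated local minimizers of the given one. One negative eigenvalue suffices for those minimizers at which the Hessian is positive definite on the span of the critical cone. It does not suffice for all of them unless the polynomial hierarchy collapses.

The method also determines the complexity of local quadratic minimization over general polyhedra. Deciding whether there is a local minimizer, an isolated local minimizer, or a non-global local minimizer is NP-complete with one negative eigenvalue and $\Sigma_2^p$-complete with two or more. Counting isolated local minimizers is #P-complete and $\#\cdot$coNP-complete, respectively. Thus, unless the hierarchy collapses, locating local minima is strictly harder than locating a global one.

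**Key words:** Non-convex quadratic program, isolated local minimizer, parametric quadratic programming, polynomial hierarchy.

## 1. Introduction

The problem studied in this paper is

$$\text{QP}\qquad \min\{F(x)=c'x+\tfrac12x'Cx+x'DQ'x \mid Ax\le b\},$$

with rational data, $C$ positive semi-definite, and $D$, $Q$ having $k$ columns. We write $R$ for the feasible region and $H$ for the Hessian of $F$. Since $H$ is positive semi-definite on $\{x\mid D'x=0\}$, it has at most $k$ negative eigenvalues. Conversely, symmetric Gaussian elimination brings any quadratic with $k$ negative eigenvalues into this form. Fixing $D'x$ leaves the convex problem

$$\text{QP}(\tau)\qquad \min\{F(x)\mid Ax\le b,\ D'x=\tau\},$$

whose optimal value we denote by $f(\tau)$.

Best and Ding (1997) related the isolated local minimizers of QP to those of $f$. For $k=1$ they obtained an algorithm which lists all of them by tracing $f$. Their work suggests three questions. Can the list be produced in time polynomial in its length? Does anything change at $k=2$? How special are problems with small $k$?

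We answer these by showing which sets of local minimizers can occur. For $k=1$, any set recognized by a small Boolean circuit can be prescribed (Theorem 3.1). For $k=2$, any set defined by a small circuit and a universal quantifier can be prescribed (Theorem 4.1). In both cases the only additional local minimizer is the global one. The isolated local minimizers of an arbitrary QP form a set of the second kind, so negative eigenvalues beyond the second add nothing (Theorem 5.1). Table 1.1 gives the resulting classification (Theorem 5.2).

*Table 1.1.* Each problem is complete for the class shown.

| Question | $k=1$ | $k\ge2$, fixed or not |
|---|---|---|
| Is there a non-global local minimizer? ($R$ bounded) | NP | $\Sigma_2^p$ |
| Is there an isolated local minimizer? ($R$ bounded) | NP | $\Sigma_2^p$ |
| Is there a local minimizer? ($R$ arbitrary) | NP | $\Sigma_2^p$ |
| How many isolated local minimizers are there? | #P | $\#\cdot$coNP |

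For comparison, the decision version of global minimization is NP-complete for every $k\ge1$; see Pardalos and Vavasis (1991) and Vavasis (1990).

Checking local optimality was shown to be hard by Murty and Kabadi (1987) and Pardalos and Schnitger (1988). Ahmadi and Zhang (2022) proved NP-hardness of deciding whether a local or strict local minimizer exists, and of finding one over a polytope, with no bound on $k$. The recent preprint [21] shows that finding a local minimizer over a box is NP-hard, and finding a KKT point CLS-complete, with two negative eigenvalues. Conitzer (2019) proved $\Sigma_2^p$-completeness for evolutionarily stable strategies of matrix games that need not be symmetric. To our knowledge, the $\Sigma_2^p$-hardness results in Table 1.1 are new even when $k$ is unrestricted.

Several of our tools are borrowed. Approximating a parabola by repeated folding appears in Goldfarb (1994), Ben-Tal and Nemirovski (2001) and Yarotsky (2017). Describing gates by inequalities goes back to Valiant (1982); see also Avis *et al.* (2019). Letting a small perturbation carry a whole circuit is an idea used by Hrubeš (2020) and, for quadratic programs, by Fearnley *et al.* (2025). What we add is exact control of every local minimizer, and a way to make one negative direction serve two quantifiers.

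Section 2 collects the building blocks. Sections 3 and 4 treat $k=1$ and $k=2$, and Section 5 draws the consequences.

## 2. Folding Chains and Circuit Blocks

A small example shows the mechanism.

EXAMPLE 2.1. For $\eta\ge0$, consider

$$\begin{aligned}\text{minimize}:\ & (1-\eta)t-\tfrac12r_1-\tfrac14r_2-t^2\\ \text{subject to}:\ & 0\le r_1\le\min(t,1-t),\quad 0\le r_2\le\min(r_1,\tfrac12-r_1).\end{aligned}$$

For fixed $t$, it is optimal to take $r_1$ and then $r_2$ as large as possible. This gives $f(t)=u(\frac14-u)-\eta t$, where $u$ is the remainder of $t$ modulo $\frac14$. If $\eta<\frac14$, all five multiples of $\frac14$ in $[0,1]$ are local minimizers. If $\eta\ge\frac14$, only $t=1$ is. Near $\eta=\frac14$, a very small perturbation therefore decides which points are local minimizers. We shall let a circuit supply that perturbation.

Let $0\le v\le s$. A *chain* of depth $l$ with input $v$ and scale $s$ consists of variables $r_1,\dots,r_l$, with $r_0=v$, and the constraints

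$$r_j\ge0,\qquad p_j:=r_{j-1}-r_j\ge0,\qquad q_j:=2^{1-j}s-r_{j-1}-r_j\ge0 .$$

Its *cost* and its *excess* are

$$\Gamma=v-\sum_{j=1}^l2^{-j}r_j,\qquad E=\sum_{j=1}^l\min(p_j,q_j).$$

There is exactly one solution with $E=0$. We call it *exact* and mark it with a star. For $s>0$ it is $r_j^*=\operatorname{dist}(v,2^{1-j}s\mathbb Z)$, and for $s=0$ it vanishes.

LEMMA 2.1. *Every solution of a chain satisfies*

*(a) $|r_j-r_j^*|\le E$ for all $j$;*

*(b) $\Gamma\ge\Gamma^*+2^{-l}E$.*

*Moreover,*

*(c) $s\Gamma^*-v^2=r_l^*(2^{-l}s-r_l^*)$;*

*(d) for fixed $s$, each $r_j^*$ is 1-Lipschitz in $v$ and $\Gamma^*$ is 2-Lipschitz in $v$.*

*Proof.* Put $e_j=\min(p_j,q_j)$ and $T_j(r)=\min(r,2^{1-j}s-r)$. Then $r_j=T_j(r_{j-1})-e_j$ and $T_j$ is 1-Lipschitz. This gives (a) and (d).

Let $r^{(i)}$ agree with $r$ up to index $i$ and continue by the maps $T_j$. Then $r^{(0)}=r^*$ and $r^{(l)}=r$. In passing from $r^{(i-1)}$ to $r^{(i)}$, coordinate $i$ decreases by $e_i$ and each later coordinate changes by at most $e_i$. So the cost increases by at least $(2^{-i}-\sum_{i<j\le l}2^{-j})e_i=2^{-l}e_i$. Summing over $i$ gives (b).

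Finally, put $P_j=r_j^*(2^{-j}s-r_j^*)$. Since $r_j^*$ equals one of the two factors of $P_{j-1}$,

$$P_{j-1}=r_j^*(2^{1-j}s-r_j^*)=P_j+2^{-j}sr_j^*.$$

Summing, with $P_0=v(s-v)$, gives (c). □

The *switch bit* $\sigma_j$ is 1 if $r_{j-1}^*>2^{-j}s$ and 0 otherwise. Suppose $v/s$ lies in the open interval $(i2^{-j},(i+1)2^{-j})$. Then $\sigma_1$ is the first binary digit of $v/s$, and each later switch bit is the sum modulo 2 of two consecutive digits. Hence a small circuit recovers $i$ from $\sigma_1,\dots,\sigma_j$.

Now take a circuit with $g$ NAND gates whose inputs are switch bits of one or more chains. Its *block at scale* $\alpha$, where $\alpha$ is a variable, has one variable for each wire. The variable $\beta$ of the input reading $\sigma_j$ satisfies

$$\max(0,\alpha-q_j)\le\beta\le\min(\alpha,p_j). \tag{2.1}$$

The variable $\gamma$ of a gate with incoming wires $\beta_1,\beta_2$ satisfies

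$$\max(\alpha-\beta_1,\alpha-\beta_2)\le\gamma\le\min(\alpha,2\alpha-\beta_1-\beta_2). \tag{2.2}$$

These are linear constraints. Put $K=4^{g+1}$.

LEMMA 2.2. *Fix exact chains, and a number $\alpha^*$ with $0\le\alpha^*\le r_{j+1}^*$ for every level $j$ that the circuit reads.*

*(a) For $r=r^*$ and $\alpha=\alpha^*$ the block has exactly one solution. In it, each wire variable equals $\alpha^*$ times the Boolean value of the wire.*

*(b) If the scales of the chains are unchanged, and $\alpha$ and all $r_j$ ($j\ge0$) are within $\varepsilon$ of their starred values, then every wire variable is within $K\varepsilon$ of its value in (a).*

*Proof.* If $\sigma_j=0$, then $p_j^*=0$ and $q_j^*=2^{1-j}s-2r_j^*\ge2r_{j+1}^*\ge\alpha^*$. If $\sigma_j=1$, the same holds with $p_j^*$ and $q_j^*$ interchanged. So both bounds in (2.1) equal $\alpha^*\sigma_j$. When $\beta_1,\beta_2\in\{0,\alpha^*\}$, both bounds in (2.2) equal $\alpha^*$ times the value of the gate. This proves (a).

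In (b), the bounds in (2.1) move by at most $3\varepsilon$. Each gate multiplies the largest error so far by at most 4. □

The solution in (a) is given by the lower bounds in (2.1) and (2.2), so it depends continuously on $r^*$ and $\alpha^*$.

We use the following form of Best and Ding's correspondence. Its hypothesis excludes the behaviour in their Example 2.3.

LEMMA 2.3. *Suppose that for every $\tau\in\Omega=D'R$ the problem $\mathrm{QP}(\tau)$ has a unique optimal solution $\xi(\tau)$, and that $\xi$ is continuous. Then $\xi$ maps the local minimizers of $f$ on $\Omega$ bijectively onto those of QP.*

*Proof.* A local minimizer $x$ of QP solves the convex problem $\mathrm{QP}(\tau)$ with $\tau=D'x$, so $x=\xi(\tau)$. Since $f=F\circ\xi$ and $\xi$ is continuous, $\tau$ is a local minimizer of $f$. The converse follows from $F(x)\ge f(D'x)$. □

We finish the section with the constraints common to both constructions. The input to each consists of a set $W\subseteq\{0,\dots,2^\nu-1\}$ of *labels*, with $\nu\ge1$, and a map $\varphi$ from all $2^\nu$ labels to $\mathbb Q^d$. The numerators and denominators of $\varphi$ are computed by a given circuit. Put

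$$N=\nu+1,\qquad h=2^{-N-1},\qquad a_i=2hi .$$

*Cell $i$* is the interval $[a_i,a_{i+1}]$, for $0\le i<2^N$. Its label is $w(i)=2^\nu-1-\lfloor i/2\rfloor$. Every label belongs to exactly one odd cell.

The *base system* has a variable $t\in[0,1-h]$ and a chain of depth $N+1$ with input $t$ and scale 1. We write $\rho=r_{N+1}$, so that $\rho^*=\operatorname{dist}(t,2h\mathbb Z)$. By Lemma 2.1(c), the function $B(t)=\Gamma^*-t^2-ht$ satisfies

$$B(jh+u)=-jh^2-u^2\qquad(j\text{ an integer},\ 0\le u\le h). \tag{2.3}$$

The base system also has *output variables*. Write a coordinate of $\varphi(w)$ as $(P^+-P^-)/P$, where $P^+,P^-\ge0$ and $P\ge1$ are $L$-bit integers. Take a block at scale $\alpha=r_N$ which reads levels $1,\dots,N-1$ and computes the bits of these integers for $w=w(i)$. Call the corresponding wires $\gamma_j^+,\gamma_j^-,\gamma_j$. Introduce variables $o,o_0,\dots,o_{L-1}$ with

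$$|o_j|\le2^L\gamma_j,\qquad |2ho-o_j|\le2^L(\alpha-\gamma_j),\qquad \sum_j2^jo_j=\sum_j2^j(\gamma_j^+-\gamma_j^-).$$

When the chain is exact, these constraints force $o_j$ to be $2ho$ times the $j$-th bit of $P$. Their unique solution therefore has $2ho=r_N^*(P^+-P^-)/P$. It is continuous in $t$, because $r_N^*=0$ wherever the label changes.

Do this for each coordinate, and let $\pi$ be the projection onto the $d$ variables $o$. For odd $i$ we have $r_N^*=2h$ at $t=a_i$. Hence

$$\pi=\varphi(w(i))\quad\text{at the exact solution with } t=a_i,\ i\text{ odd}. \tag{2.12}$$

The output variables will not occur in the objective function.

DEFINITION 2.1. A problem QP *realizes* $(W,\varphi)$ if $R$ is bounded and its local minimizers are exactly a unique global minimizer $x_\infty$ and one further point $x_w$ for each $w\in W$, where $\pi(x_w)=\varphi(w)$ and $F(x_w)$ increases strictly with $w$.

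Such a problem has finitely many local minimizers, so all of them are isolated.

## 3. The Case of One Negative Eigenvalue ($k=1$)

THEOREM 3.1. *Let $W=\{w\mid \mathcal C(w)=1\}$ for a given circuit $\mathcal C$. In time polynomial in the sizes of the circuits, one can construct a QP with objective function of the form $c'x-t^2$, where $t$ is one of the variables, which realizes $(W,\varphi)$.*

*Proof.* Let $\chi(i)=1$ if $i$ is odd and $w(i)\in W$, and let $\chi(i)=0$ otherwise. Add to the base system a block at scale $\rho$ which reads levels $1,\dots,N$ and computes $\chi(i)$. Let $\gamma$ be its output wire and $K$ its constant from Lemma 2.2. With $\delta=h/(2K)$, minimize

$$F=\Gamma-t^2-(h+\tfrac12\delta)t+\delta\gamma .$$

All variables are bounded, and all coefficients have polynomial length.

Fix $t$. The exact solution $\xi(t)$ is feasible and continuous in $t$. By Lemmas 2.1 and 2.2, every feasible point with this $t$ satisfies

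$$F-F(\xi(t))\ge hE-\delta KE=\tfrac12hE .$$

If $E=0$, all variables take their exact values. So Lemma 2.3 applies, and on cell $i$

$$f(t)=B(t)-\tfrac12\delta t+\delta\chi(i)\rho^* .$$

By (2.3), $f$ is strictly concave between consecutive multiples of $h$. Its local minimizers are therefore multiples of $h$. At each positive multiple, the left derivative is at most $-2h+\frac12\delta<0$. The right derivative is

$$\delta(\chi(i)-\tfrac12)\ \text{ at } a_i,\qquad -\delta(\chi(i)+\tfrac12)\ \text{ at } a_i+h<1-h .$$

Thus the local minimizers are the end point $1-h$ and the points $a_i$ with $\chi(i)=1$.

The values $f(a_i)=-(h+\frac12\delta)a_i$ decrease with $i$, and so increase with the label. Also

$$f(1-h)\le-(h+\tfrac12\delta)(1-h)+\delta h<-(h+\tfrac12\delta)(1-2h),$$

so $1-h$ is the unique global minimizer. Together with (2.12), this proves the theorem. □

## 4. The Case of Two Negative Eigenvalues ($k=2$)

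We now want $a_i$ to give a local minimizer only if a condition holds for *every* $y$. To arrange this we add a second parameter $s$ and attach a wedge to each point $(a_i,0)$. On the wedge, $f$ will be homogeneous of degree two about its tip, with one ray for each $y$.

A homogeneous form of this kind ordinarily needs two negative directions of its own, which would give $k=3$. We save one by using the term $-u^2$ already present in (2.3).

THEOREM 4.1. *Let $W=\{w\mid \mathcal C(w,y)=1\text{ for all } y\in\{0,\dots,2^M-1\}\}$ for a given circuit $\mathcal C$. In time polynomial in the sizes of the circuits, one can construct a QP with $k=2$ which realizes $(W,\varphi)$.*

We describe the problem and then prove the theorem through two lemmas. Put

$$\bar s=h/16,\qquad \tilde h=2^{-M-1},\qquad \lambda=4/\bar s^2,\qquad \ell=s-\tfrac12\bar s+\tfrac14\bar st .$$

Let $\psi(i,y)=1$ if $i$ is even or $\mathcal C(w(i),y)=0$, and let $\psi(i,y)=0$ otherwise. Add the following to the base system.

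1. Variables $s,v,z$ with $0\le s\le\bar s$, $\ 0\le v\le\min(\rho,s)$ and $\max(0,-\ell)\le z\le1$.
2. An *inner* chain of depth $M+1$ with input $v$ and scale $s$. Its quantities carry a tilde, and $\tilde\rho=\tilde r_{M+1}$.
3. A block at scale $\tilde\rho$ which reads levels $1,\dots,N$ of the first chain and levels $1,\dots,M$ of the inner chain. It computes $\psi(i,y)$, where $y$ is the index with $v/s\in[2\tilde hy,2\tilde h(y+1)]$. Let $\gamma$ be its output wire and $K$ its constant.

With $\kappa=\tilde h/(4K)$ and $Y=\tilde\Gamma+\kappa(\tilde hs-2\gamma)$, minimize

$$F=\Gamma-t^2-ht+\tfrac12h(\rho-v)+sY+\lambda(z^2-\ell^2). \tag{4.1}$$

Apart from $\lambda z^2$, every quadratic term contains $t$ or $s$. So, up to an additive constant, (4.1) has the form QP with $D'x=(t,s)$. All variables are bounded, and all coefficients have polynomial length.

The exact solution $\xi(t,s)$ has $v^*=\min(\rho^*,s)$, $z^*=\max(0,-\ell)$, and both chains exact. Since $\tilde\rho^*\le v^*\le\rho^*$, Lemma 2.2 applies to the new block. Hence $\xi$ is feasible and continuous on $\Omega=[0,1-h]\times[0,\bar s]$.

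LEMMA 4.1. *For each $(t,s)\in\Omega$, the point $\xi(t,s)$ is the unique optimal solution of $\mathrm{QP}(t,s)$.*

*Proof.* Take a feasible point with these values of $t$ and $s$, and put $e=\min(\rho,s)-v\ge0$. Write $u_+=\max(u,0)$. By Lemma 2.1(a),

$$|v-v^*|\le E+e,\qquad \rho-v=(\rho-s)_++e\ge(\rho^*-v^*)-E+e .$$

By Lemma 2.1(a) and (d), all variables of both chains are within $E+e+\tilde E$ of their exact values. So $|\gamma-\gamma^*|\le K(E+e+\tilde E)$. Lemma 2.1(b) and (d) give $\tilde\Gamma\ge\tilde\Gamma^*-2(E+e)+\tilde h\tilde E$. Since $2\kappa K=\tilde h/2$,

$$Y-Y^*\ge\tfrac12\tilde h\tilde E-3(E+e).$$

Combining these estimates with $\Gamma\ge\Gamma^*+hE$, we obtain

$$F-F(\xi(t,s))\ge(\tfrac12h-3\bar s)(E+e)+\tfrac12\tilde hs\tilde E+\lambda\big(z^2-(z^*)^2\big).$$

All three terms are non-negative, and $\frac12h>3\bar s$. If they vanish, then $E=e=0$, $z=z^*$ and $s\tilde E=0$. When $s=0$ the inner chain vanishes identically, so $\tilde E=0$ in every case. All variables then take their exact values. □

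It follows that

$$f(t,s)=B(t)+\tfrac12h(\rho^*-s)_++sY^*-\lambda\ell_+^2 . \tag{4.2}$$

For fixed $s$, the function $Y^*$ is 3-Lipschitz in $t$. Indeed, $v^*$ and $\gamma^*$ are 1-Lipschitz in $t$, $\tilde\Gamma^*$ is 2-Lipschitz in $v^*$, and $2\kappa\le1$.

For $t$ in cell $i$ and $s>0$, Lemma 2.1(c) gives

$$sY^*=(v^*)^2+s^2\Phi_i(v^*/s), \tag{4.3}$$

where, for $\theta\in[2\tilde hy,2\tilde h(y+1)]$ and $\varrho=\operatorname{dist}(\theta,2\tilde h\mathbb Z)$,

$$\Phi_i(\theta)=\varrho(\tilde h-\varrho)+\kappa\big(\tilde h-2\psi(i,y)\varrho\big).$$

The function $\Phi_i$ is strictly concave between consecutive multiples of $\tilde h$. It equals $\kappa\tilde h$ at the even multiples, and $\kappa\tilde h(1-2\psi(i,y))$ at $(2y+1)\tilde h$. Consequently:

- if $i$ is odd and $w(i)\in W$, then $\Phi_i>0$ on $[0,1]$;
- otherwise $\Phi_i$ takes a negative value;
- every zero of $\Phi_i$ is a limit of points where $\Phi_i<0$.

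LEMMA 4.2. *The local minimizers of $f$ on $\Omega$ are the point $(1-h,\bar s)$, which is the unique global minimizer, and the points $(a_i,0)$ with $i$ odd and $w(i)\in W$.*

*Proof.* We examine the points other than $(1-h,\bar s)$ in five cases.

*Case 1: $s=\bar s$ and $t<1-h$.* Here $\ell\ge\bar s/2$, and $B$ is decreasing. By (4.2), the right derivative in $t$ is at most

$$\tfrac12h+3\bar s-\tfrac14\lambda\bar s^2=\tfrac12h+3\bar s-1<0 .$$

So the point is not a local minimizer.

*Case 2: $s<\bar s$ and $s<\rho^*$.* Here $v^*=s$, and (4.3) gives

$$f=B(t)+\tfrac12h(\rho^*-s)+(1+\kappa\tilde h)s^2-\lambda\ell_+^2 . \tag{4.4}$$

The right derivative in $s$ is at most $-\frac12h+4\bar s<0$. So the point is not a local minimizer.

In the remaining cases $\rho^*\le s<\bar s$, so $t$ is within $s$ of some $a_i$.

*Case 3: $a_i-s\le t<a_i$.* On $[a_i-h/2,a_i]$ the slope of $B$ is at most $-h$, and the second and fourth terms of (4.2) are non-increasing in $t$. The slope of the third term is at most $3\bar s<h$. Hence, for every $s$,

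$$f(\cdot,s)\text{ is strictly decreasing on }[a_i-h/2,a_i]. \tag{4.5}$$

So the point is not a local minimizer.

*Case 4: $t=a_i+u$ with $0\le u\le s$ and $s>0$.* Now $v^*=u$, and the term $u^2$ of (4.3) cancels the term $-u^2$ of (2.3). This leaves

$$f(a_i+u,s)=-ha_i+s^2\Phi_i(u/s)-\lambda\ell_+^2 . \tag{4.6}$$

Along the ray $(a_i+\mu u,\mu s)$, for $\mu$ near 1, the function $f+ha_i$ equals

$$G(\mu)=c_0\mu^2-\lambda(\ell_0+\mu\ell_1)_+^2 .$$

Here $c_0=s^2\Phi_i(u/s)$, $\ \ell_0=-\frac12\bar s+\frac14\bar sa_i<0$ and $\ell_1=s+\frac14\bar su>0$. At a local minimizer we must have $G'(1)=0$.

If $\ell_0+\ell_1>0$, this means $c_0=\lambda\ell_1(\ell_0+\ell_1)$. Then $G''(1)=2\lambda\ell_0\ell_1<0$, which is impossible at a local minimizer.

If $\ell_0+\ell_1\le0$, it means $c_0=0$. Then $f=-ha_i$ at our point, and $u/s$ is a zero of $\Phi_i$. By (4.6), an arbitrarily small change of $u$ makes $f<-ha_i$. So again the point is not a local minimizer.

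*Case 5: $(t,s)=(a_i,0)$.* Here $f=-ha_i$, and $\ell<0$ nearby. If $\Phi_i$ takes a negative value, (4.6) exhibits a ray of descent.

Suppose instead that $\Phi_i>0$, and consider nearby points $(a_i+u,s)$ other than $(a_i,0)$. For $0\le u\le s$, (4.6) gives $f>-ha_i$. For $u<0$, (4.5) gives $f(a_i+u,s)>f(a_i,s)\ge-ha_i$. For $u>s$, (4.4) gives

$$f+ha_i=(u-s)(\tfrac12h-u-s)+\kappa\tilde hs^2>0 .$$

So $(a_i,0)$ is a local minimizer exactly when $i$ is odd and $w(i)\in W$.

Finally, $\lambda\ell^2\ge1$ at $(1-h,\bar s)$. By (4.4),

$$f(1-h,\bar s)\le-h(1-h)+\tfrac12h^2+2\bar s^2-1<-h<-ha_i\quad\text{for all } i .$$

A global minimizer exists and is a local minimizer, so it must be $(1-h,\bar s)$. □

*Proof of Theorem 4.1.* Combine Lemmas 2.3, 4.1 and 4.2 with (2.12). The values $f(a_i,0)=-ha_i$ increase strictly with the label. □

The extra minimizer $x_\infty$ can be made non-isolated, or removed altogether.

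LEMMA 4.3. *In each of Theorems 3.1 and 4.1, adding one variable $\zeta$ gives either of the following, without increasing $k$.*

*(a) A problem with bounded feasible region whose isolated local minimizers are exactly the points $(x_w,0)$, $w\in W$.*

*(b) A problem with unbounded feasible region whose local minimizers are exactly the points $(x_w,0)$, $w\in W$.*

*In both, $(x_w,0)$ has objective value $F(x_w)$.*

*Proof.* (a) Impose $0\le\zeta\le\rho$ and leave $F$ unchanged. If $x^j\to x$ in $R$ and $(x,\zeta)$ is feasible, then the points $(x^j,\min(\zeta,\rho(x^j)))$ are feasible and tend to $(x,\zeta)$. Hence $(x,\zeta)$ is a local minimizer if and only if $x$ is. It is isolated if and only if, in addition, $\rho(x)=0$. Now $\rho(x_w)=0$, while $\rho(x_\infty)=h$.

(b) Impose $\zeta\ge0$ and add $\zeta(t_0-t)$ to $F$, where $t_0=1-\frac32h$. The new quadratic term contains $t$, so $k$ does not increase. Each $x_w$ has $t\le1-2h<t_0$, so $(x_w,0)$ is a local minimizer.

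Conversely, let $(x,\zeta)$ be a local minimizer. If $t>t_0$, increasing $\zeta$ lowers the objective. If $t<t_0$, then $\zeta=0$ and $x$ is a local minimizer of the original problem other than $x_\infty$. If $t=t_0$, then $x=\xi(D'x)$ by convexity. The derivative of $f$ in $t$ is then negative: it is at most $-h+\frac12\delta$ in Theorem 3.1, and at most $-h+\frac12h$ by (4.4) in Theorem 4.1. So increasing $t$ along $\xi$ lowers the objective. □

REMARK 4.1. Large coefficients are not essential. Using binary expansions, any rational linear form can be replaced by a new variable, tied to the old ones by polynomially many equations with data in $\{0,\pm1,\pm2\}$. The new feasible region is affinely isomorphic to the old one. The objective functions of Theorems 3.1 and 4.1 then become $x_1-t^2$ and $x_1+tx_2+sx_3+x_4^2$. The hardness results below therefore hold in the strong sense.

## 5. The Relationship between General Problems and $k\le2$

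We need the classical optimality conditions of Majthay (1971) and Contesse (1980); see Lee *et al.* (2005, Chapter 3). Let $x$ be a KKT point with active set $I$, and define its critical cone by

$$\mathcal K(x)=\{z\mid A_Iz\le0,\ \nabla F(x)'z=0\}.$$

Then $x$ is a local minimizer if and only if $z'Hz\ge0$ on $\mathcal K(x)$. It is an isolated (equivalently, strict) local minimizer if and only if $z'Hz>0$ on $\mathcal K(x)\setminus\{0\}$. Every local minimizer is a KKT point.

Call a KKT point *regular* if $H$ is positive definite on the linear span of $\mathcal K(x)$. Regular points are isolated local minimizers. Under strict complementarity $\mathcal K(x)$ is a subspace, and the converse holds too.

We also use two standard facts. Convex quadratic programs can be solved exactly in polynomial time (Kozlov *et al.*, 1979). A rational quadratic program over a non-empty polytope has a global minimizer of polynomial length (Vavasis, 1990).

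The next lemma is routine. The test for $k=1$ is essentially that of Cui *et al.* (2020).

LEMMA 5.1.

*(a) If QP has a local minimizer, it has a rational one of polynomial length with the same value.*

*(b) An isolated local minimizer is determined by its active set, and can be computed from it in polynomial time.*

*(c) Testing whether a rational point is a local minimizer, or an isolated one, is in coNP. Both tests take polynomial time when $k\le1$. Regularity can always be tested in polynomial time.*

*Proof.* (a) Let $x$ have active set $I$, and let $J\subseteq I$ be the support of a multiplier vector. Consider the linear system

$$A_I\hat x=b_I,\qquad (A\hat x)_i<b_i\ \ (i\notin I),\qquad \nabla F(\hat x)+A_J'u=0,\qquad u>0 .$$

It is solvable, so it has a rational solution of polynomial length. The critical cones at $x$ and $\hat x$ both equal $\{z\mid A_Iz\le0,\ A_Jz=0\}$, so $\hat x$ is a local minimizer. Both gradients are orthogonal to $\hat x-x$, so $F(\hat x)=F(x)$.

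(b) The null space of $A_I$ lies in $\mathcal K(x)$, so $H$ is positive definite on it. Hence $x$ is the unique minimizer of $F$ subject to $A_Ix=b_I$, and is found by solving linear equations.

(c) The KKT conditions are tested, and the span of $\mathcal K(x)$ is computed, by linear programming. This settles regularity. Failure of either second-order condition is certified by a minimizer of $z'Hz$ over the intersection of $\mathcal K(x)$ with a facet of the cube $\|z\|_\infty\le1$. Such a minimizer can be taken of polynomial length.

For $k\le1$, write $H=C_0-\omega d_0d_0'$ with rational data, $C_0$ positive semi-definite and $\omega>0$. Compute

$$\mu_\pm=\min\{z'C_0z\mid z\in\mathcal K(x),\ d_0'z=\pm1\},$$

with value $+\infty$ for an infeasible problem. The first condition holds if and only if $\mu_\pm\ge\omega$. The second holds if and only if $\mu_\pm>\omega$ and no non-zero $z\in\mathcal K(x)$ satisfies $d_0'z=0$ and $C_0z=0$. □

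THEOREM 5.1. *Given any rational quadratic program, one can construct in polynomial time:*

*(a) a QP with $k=2$ and a coordinate projection which maps its local minimizers bijectively onto the isolated local minimizers of the given problem;*

*(b) a QP with $k=1$ and a coordinate projection which maps its local minimizers bijectively onto the regular local minimizers of the given problem.*

*If two of the given minimizers have different values, their preimages have values in the same order. The constructed feasible regions are unbounded. They can be taken bounded at the price of one additional local minimizer, which is the global one.*

*Proof.* Call an index set $I$ *admissible* if $A_Ix=b_I$ is solvable, $H$ is positive definite on the null space of $A_I$, and the minimizer $x(I)$ of $F$ subject to $A_Ix=b_I$ is feasible with active set exactly $I$. This is decidable in polynomial time. By the proof of Lemma 5.1(b), each isolated local minimizer equals $x(I)$ for exactly one admissible $I$.

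There is a polynomially bounded $L$ such that all values $F(x(I))$ have numerator and denominator less than $2^L$ in absolute value. The integer key $\lfloor2^{2L}(F(x(I))+2^L)\rfloor$ is then a strictly increasing function of the value. Let the label of $I$ consist of this key, followed by the incidence vector of $I$. Let $\varphi$ send this label to $x(I)$, and send all other labels to 0.

For (a), let $W$ be the set of labels of those admissible $I$ for which $x(I)$ is an isolated local minimizer. By Lemma 5.1(c), non-membership in $W$ has short certificates. The Cook–Levin construction therefore gives a circuit as required in Theorem 4.1. For (b), use the regular points instead. Membership is then decidable in polynomial time, and Theorem 3.1 applies. This gives the bounded versions, and Lemma 4.3(b) gives the unbounded ones. □

Recall that $\#\cdot$coNP is the class of functions which count the polynomial-length witnesses of a relation in coNP; see Durand *et al.* (2005).

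THEOREM 5.2. *Consider rational quadratic programs with at most $k$ negative eigenvalues, and the following questions.*

*(i) Given that $R$ is bounded, is there a local minimizer which is not global?*

*(ii) Given that $R$ is bounded, is there an isolated local minimizer?*

*(iii) Is there a local minimizer?*

*For $k=1$ each question is NP-complete, and counting isolated local minimizers is #P-complete. For each fixed $k\ge2$, and for unrestricted $k$, each question is $\Sigma_2^p$-complete, and counting is $\#\cdot$coNP-complete. The counting reductions are parsimonious and use bounded $R$.*

*Proof.* For membership, guess a local minimizer of polynomial length, using Lemma 5.1(a) or (b), and verify it by Lemma 5.1(c). For (i), also guess a feasible point of smaller value. For counting, use the active sets as witnesses.

For hardness, take $\varphi=0$. For the sets $W$ of Theorem 3.1, deciding whether $W\ne\emptyset$ is NP-complete and computing $|W|$ is #P-complete. For those of Theorem 4.1, the same problems are $\Sigma_2^p$-complete (Stockmeyer, 1976) and $\#\cdot$coNP-complete. In both cases the counting versions are complete under parsimonious reductions, by the Cook–Levin construction. The two theorems reduce non-emptiness of $W$ to (i). Lemma 4.3(a) reduces it to (ii) and preserves $|W|$. Lemma 4.3(b) reduces it to (iii). □

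COROLLARY 5.1.

*(a) Unless $\mathrm P=\mathrm{NP}$, no algorithm lists the isolated local minimizers of $c'x-t^2$ over a polytope in time polynomial in the combined length of input and output.*

*(b) Unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$, no such algorithm exists for $k=2$, even with an oracle that solves arbitrary quadratic programs globally.*

*(c) Unless $\Sigma_2^p=\mathrm{NP}$, Theorem 5.1(a) is false with $k=1$.*

*Proof.* Run the supposed algorithm on the problem of Theorem 3.1 or 4.1. If $W=\emptyset$, it halts within a fixed polynomial time and lists only $x_\infty$. Otherwise it lists more points or exceeds that time. So it decides whether $W$ is empty. This proves (a). It also proves (b), since the oracle can be simulated with an NP oracle. For (c), such a construction would reduce question (ii) for unrestricted $k$ to question (iii) for $k=1$. □

## 6. Conclusions

For isolated local minimizers over general polyhedra, and up to polynomial-time transformations, there are only two kinds of non-convex quadratic program. Those with one negative eigenvalue, to which the algorithm of Best and Ding applies, already reproduce the regular local minimizers of every quadratic program. Unless $\mathrm P=\mathrm{NP}$, no method for this class runs in time polynomial in its input and output. Those with two negative eigenvalues reproduce all isolated local minimizers. Their existence problems lie one level above global minimization in the polynomial hierarchy.

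Our constructions use general linear constraints and highly degenerate problems. We have not shown that the same classification holds over a box or a simplex. Theorem 5.1 also says nothing about the non-isolated local minimizers of the given problem.
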